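\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\y}{\mathbf{y}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ba}{\bm\alpha}
\newcommand{\bu}{\bm u}
\newcommand{\ub}{\bar{\bm u}}
\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}
\newcommand{\be}{\bm e}
\newcommand{\bS}{\bm S}
\newcommand{\MMS}{\mathrm{MMS}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\ad}{\mathrm{ad}}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{proposition}{\sc Proposition}[section]
\newtheorem{corollary}{\sc Corollary}[section]
\newtheorem{remark}{\sc Remark}[section]
\newtheorem{lemma}{\sc Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}

\title{Sharp limits of ranking by empirical likelihood\\ in normal multi-response linear models}
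\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The selection theory for multi-response empirical likelihood screening (MELSIS) assumes that inactive marginal signals are polynomially smaller than active ones. This paper determines what happens in normal models when the signals are of constant order and separated by a fixed gap. With $q=o(n)$ responses, a predictor with fixed multiple correlation $\rho\in(0,1)$ has index asymptotic to $2n\rho/\{(1-\rho)\log(n/q)\}$. Let $q=n^r$ and $\log p=n^b$ with $0\le r,b<1$. Suppose that there are few active predictors, and many non-collinear inactive ones at the largest inactive correlation. Then MELSIS ranks correctly if $b<1-(1-r)\theta$ and fails if the inequality is reversed, where $\theta<1$ is the ratio of the inactive to the active value of $\rho/(1-\rho)$. Correlation screening succeeds for every $b<1$. Thus empirical likelihood loses a power of $n$ in $\log p$, and appending responses of pure noise reduces the loss. With $\sqrt n$ active predictors it can fail already at $p=n$. We also find the level of adjustment at which adjusted empirical likelihood removes the loss. For bounded $q$ and few active predictors, the usual level does so if the weakest active correlation exceeds $2/3$, and does not if it is below $2/3$.
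\end{abstract}

\section{Introduction}

When the number $p$ of predictors is far larger than the sample size $n$, it is common to rank the predictors by a marginal index and keep the top of the list. This is the sure independence screening of \cite{fan}. Since the cut-off is usually a prescribed model size, an important property is ranking consistency \citep{zhu}: all active predictors should precede all inactive ones. In a normal model with a fixed gap between the active and inactive correlations, the sample correlation has this property whenever $\log p=o(n)$.

\cite{chang} proposed the marginal empirical likelihood ratio \citep{owen} as a self-studentized index. \cite{lu} extended it to $q=O(n^r)$ responses under the name MELSIS. They explain the method by a quadratic expansion that turns the index into a Mahalanobis distance. Their bound on the model size assumes active marginal signals of order at least $n^{-\kappa}$ and inactive ones of order $n^{-\eta}$ with $\eta>\kappa$, and their probability bounds weaken as $r$ grows. However, their Proposition 3.1 only orders the two groups of signals, and their equicorrelated simulation designs give inactive predictors signals of constant order. It is therefore natural to ask whether the theory extends to a fixed gap at $\eta=\kappa=0$.

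In this paper we show how far it extends in normal models. At a fixed correlation the index is governed by the extreme observations and not by the Mahalanobis distance. Some inactive predictors happen to have no large observation of the wrong sign, and these can overtake the active ones. This takes place at a dimension polynomially smaller, in $\log p$, than the limit for correlation screening. The number of responses acts in an unexpected direction: more responses help, even when they are independent of everything else.

The closest earlier result is due to \citet[Theorem 3.4]{ghosh}. For one scalar constraint with a fixed nonzero mean $\mu$, they show under tail conditions that the statistic is asymptotic to $2n|\mu|/M_n$, where $M_n$ is the size of the sample extremes. They note that an extension of some of their main results to higher dimensions is not straightforward. The sensitivity of misspecified empirical likelihood to unbounded moment functions goes back to \cite{schennach}. For a polynomially small scalar mean, \citet[Proposition 1]{chang} obtain the quadratic approximation. Results in growing dimension, such as \cite{hjort}, \cite{cpq} and the recent \cite{recent}, concern the regime in which that approximation holds. To our knowledge, no earlier result covers a fixed alternative in growing dimension, or the extremes of the index over many predictors at such an alternative.

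The paper makes three contributions, all for jointly normal data. Firstly, we find the first-order value of the index for every $q=o(n)$ and every multiple correlation that is bounded away from one and of larger order than $\sqrt{q/n}$. Secondly, for designs with many non-collinear inactive competitors, we find the sharp threshold for ranking consistency. We do so with few active predictors and, for $q=o(\log n)$, with a range of polynomially many equally strong ones. Finally, we find the critical adjustment level for the adjusted empirical likelihood of \cite{cva}, which \cite{lu} use in computation.

The proofs borrow from convex geometry. The scale $\log(n/q)$ is familiar for random polytopes \citep{gluskin,dafnis}, and \cite{naszodi} uses the $\epsilon$-net theorem to bound such polytopes from inside. We solve random linear inequalities with the comparison theorem of \cite{gordon}, as \cite{stojnic} does for the perceptron.

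Section 2 presents a motivating model and the index, and Section 3 the adjusted index. Section 4 states the theorems. Section 5 works out two examples. The proofs are in the Appendix.

\section{Ranking by empirical likelihood}

\subsection{Motivation}
Consider the model
\begin{equation}\label{toy}
Y_1=X_1+\sqrt3\,\varepsilon_1,\qquad Y_k=\varepsilon_k\quad(k=2,\ldots,q).
\end{equation}
The predictors are jointly normal with mean zero, unit variances and common correlation $c\in(0,1)$. The errors are independent $N(0,1)$ variables, independent of the predictors. With $\y=(Y_1,\ldots,Y_q)^\top$, we have $\|\E X_1\y\|=1$ and $\|\E X_j\y\|=c$ for $j\ge2$. The signal and tail conditions of \cite{lu} hold with $\kappa=0$.

Take $c=0.9$ and $\log p=n^b$. We shall see that, for $q=1$, MELSIS puts $X_1$ first if $b<2/11$, and puts $p^{1-o(1)}$ predictors before it if $2/11<b<1$. For $q=[n^{1/2}]$ the critical value rises to $13/22$, although $Y_2,\ldots,Y_q$ contain no information.

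\subsection{The ranking index}
Let $(\X_i,\y_i)_{i=1}^n$ be independent copies of $(\X,\y)\in\mathbb R^p\times\mathbb R^q$, where
$$\y=\mathbf B\X+\bm\varepsilon .$$
All variables are centered, each $X_j$ has unit variance, and $\bm\Sigma=\cov(\y)$ is nonsingular. The model may depend on $n$. Let $\A$ index the nonzero columns of $\mathbf B$, let $\I$ be its complement, and put $s=|\A|$.

Write $\bu_{ij}=X_{ij}\y_i$ and $\ub_j=n^{-1}\sum_i\bu_{ij}$. Call $\ba\in\mathbb R^q$ \emph{feasible} for $j$ if $\ba^\top\bu_{ij}>-1$ for every $i$. The MELSIS index is the empirical likelihood ratio statistic for $\E X_j\y=\bm0$. In dual form it is
\begin{equation}\label{index}
l_j=2\sup_{\ba\ \mathrm{feasible}}\ \sum_{i=1}^n\log(1+\ba^\top\bu_{ij})\in[0,\infty].
\end{equation}
The minimum model size is
$$\MMS=\big|\{j:\ l_j\ge\min_{k\in\A}l_k\}\big| .$$
Ranking consistency means $\PP(\MMS=s)\to1$. Every threshold that retains $\A$, whether fixed or data-driven, retains at least $\MMS$ predictors.

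\subsection{Comparison with the Mahalanobis distance}
The multiple correlation of $X_j$ with $\y$ is $\rho_j=\|\bm\Sigma^{-1/2}\E X_j\y\|$. Under normality, the population version of the quadratic approximation to $l_j$ is $nD(\rho_j)$, where
$$D(\rho_j)=(\E\bu_{1j})^\top(\E\bu_{1j}\bu_{1j}^\top)^{-1}\E\bu_{1j}=\frac{\rho_j^2}{1+2\rho_j^2}.$$
This increases with $\rho_j$, so the approximation suggests that MELSIS ranks by multiple correlation. The following standard fact is our benchmark. Let $\hat\rho_j^{\,2}=\ub_j^\top(n^{-1}\sum_i\y_i\y_i^\top)^{-1}\ub_j$.

\begin{proposition}\label{bench}
If $(\X,\y)$ is normal and $q+\log p=o(n)$, then $\max_j|\hat\rho_j-\rho_j|=o_p(1)$.
\end{proposition}

The reason why $l_j$ behaves differently is easy to describe informally. For $q=1$ and a positive correlation, the multiplier in (\ref{index}) cannot exceed $1/|\min_iu_{ij}|$, which is about $1/\{(1-\rho_j)\log n\}$. Among $p$ predictors, some avoid their $\log p$ or so worst observations by chance, and for them $\log n$ becomes $\log(n/\log p)$. With $q$ responses, the spare coordinates of $\ba$ can offset about $q$ of the worst observations. This replaces $\log n$ by $\log(n/q)$ for the active predictors too, and reduces the advantage of the lucky ones.

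\section{Extension to the adjusted index}

\cite{cva} add the pseudo-observation $-a_n\ub_j$ to the sample, so that the statistic is always finite. They recommend $a_n=\max(1,\frac12\log n)$. The resulting index is
\begin{equation}\label{adj}
l_j^{\ad}=2\sup_{\ba}\Big\{\sum_{i=1}^n\log(1+\ba^\top\bu_{ij})+\log(1-a_n\ba^\top\ub_j)\Big\},
\end{equation}
where $a_n\ge0$ and the supremum is over those $\ba$ for which all the logarithms are defined. Its minimum model size is denoted by $\MMS^{\ad}$.

The adjusted statistic has a deterministic ceiling, which is a known drawback for confidence regions \citep{emerson}. For ranking, the ceiling turns out to be useful. If the active predictors reach it, their distance below it is determined by $D(\rho_j)$, and an inactive predictor cannot pass them through favorable extremes.

\section{Theoretical properties}

\subsection{Theoretical properties of MELSIS}
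We use the following conditions.
\begin{itemize}
\item[(C1)] $(\X,\y)$ is jointly normal, and $\max_j\rho_j\le\bar\rho$ for a constant $\bar\rho<1$.
\item[(C2)] $p\to\infty$ and $q+\log p=o(n)$. There are constants $0<\rho_\I<\rho_\A$ such that $\min_{j\in\A}\rho_j\to\rho_\A$ and $\max_{j\in\I}\rho_j\to\rho_\I$.
\item[(C3)] There are a set $\J\subset\I$ and a constant $\lambda_0>0$ such that
$$\liminf\frac{\log|\J|}{\log p}>0,\qquad \min_{j\in\J}\rho_j\to\rho_\I,\qquad\lambda_{\min}\{\cov(\X_\J\mid\y)\}\ge\lambda_0 .$$
\end{itemize}
Under (C1) and (C2), Proposition \ref{bench} shows that $\hat\rho_j$ is ranking consistent for every $s$. Condition (C3) says that the strongest inactive predictors are numerous and not collinear. It holds with $\J=\I$ in model (\ref{toy}). It is not needed for any of the statements that assert consistency.

Put $\omega_j=\rho_j/(1-\rho_j)$, define $\omega_\A$ and $\omega_\I$ in the same way, and let
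$$\theta=\frac{\omega_\I}{\omega_\A}\in(0,1),\qquad L_q=\log\frac nq,\qquad L_p=\log\frac{n}{q+\log p}.$$
The first theorem concerns a single index.

\begin{theorem}\label{single}
Assume (C1) and $q=o(n)$. For every sequence $j=j(n)$ with $n\rho_j^2/q\to\infty$,
$$l_j=n\Psi(\omega_j,L_q)\{1+o_p(1)\},\qquad
\Psi(\omega,L)=\begin{cases}\omega^2,&\omega\le1/L,\\ 2\omega/L-1/L^2,&\omega>1/L.\end{cases}$$
\end{theorem}

In this range, $l_j/\{nD(\rho_j)\}\to1$ in probability if and only if $\limsup\rho_jL_q\le1$. At a fixed correlation the index is asymptotic to $2n\omega_j/L_q$. This is still increasing in $\rho_j$, but the approximation is not uniform in $j$.

\begin{theorem}\label{main}
Under (C1)--(C3),
\begin{equation}\label{maxI}
\max_{j\in\I}l_j=\frac{2n\omega_\I}{L_p}\{1+o_p(1)\}.
\end{equation}
If also $\log s=o(q+\log n)$, then
\begin{equation}\label{minA}
\min_{j\in\A}l_j=\frac{2n\omega_\A}{L_q}\{1+o_p(1)\},
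\end{equation}
and the following statements hold.
\begin{itemize}
\item[(a)] If $\liminf L_p/L_q>\theta$, then $\PP(\MMS=s)\to1$.
\item[(b)] If $\limsup L_p/L_q<\theta$, then $\PP(\MMS\ge|\J|^{1-\delta})\to1$ for every $\delta>0$.
\end{itemize}
\end{theorem}

On the polynomial scale below, $L_p/L_q\to\{1-\max(r,b)\}/(1-r)$. This gives the following corollary.

\begin{corollary}\label{cor}
Assume (C1)--(C3) and $\log s=o(q+\log n)$. Let $q=n^{r+o(1)}$ and $\log p=n^{b+o(1)}$ with $r,b\in[0,1)$, and put
$$b^*=1-(1-r)\theta .$$
MELSIS is ranking consistent if $b<b^*$. If $b>b^*$, then $\MMS\ge|\J|^{1-o_p(1)}$.
\end{corollary}

Note that $r<b^*<1$, and that $b^*\to r$ as $\theta\to1$. Model (\ref{toy}) realizes every $\theta\in(0,1)$. Hence, in the setting of the corollary, MELSIS is ranking consistent for every fixed gap if and only if $b\le r$. Appending independent normal responses changes neither $\A$ nor any $\rho_j$, but it raises $r$ and therefore $b^*$.

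The failure in Theorem \ref{main}(b) needs a very large $p$. A second kind of failure does not: among many active predictors, one may have an unusually bad observation. The next theorem also shows that the condition on $s$ in Theorem \ref{main} cannot be relaxed to $\log s=O(q+\log n)$.

\begin{theorem}\label{many}
Assume (C1)--(C3), $q=o(\log n)$ and $\log p=n^{b+o(1)}$ with $b\in[0,1)$. Suppose that $\max_{j\in\A}\rho_j\to\rho_\A$, that $\lambda_{\min}\{\cov(\X_\A\mid\y)\}\ge\lambda_1>0$, and that $\log s/\log n\to d$, where
\begin{equation}\label{drange}
(1-\nu)(1+d)<1,\qquad \nu=\frac{\lambda_1}{2(1-\rho_\A)} .
\end{equation}
Then
$$\min_{j\in\A}l_j=\frac{2n\omega_\A}{(1+d)\log n}\{1+o_p(1)\}.$$
MELSIS is ranking consistent if $\theta(1+d)<1-b$, while $\MMS\ge|\J|^{1-o_p(1)}$ and $\PP(\MMS=s)\to0$ if $\theta(1+d)>1-b$. If $\theta(1+d)>1$, then $\MMS\ge\{1-o_p(1)\}|\J|$.
\end{theorem}

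\subsection{Theoretical properties of adjusted MELSIS}
With few active predictors, the critical level of adjustment is $L_q/\omega_\A$.

\begin{theorem}\label{adjusted}
Assume (C1)--(C3).
\begin{itemize}
\item[(a)] If $\log s=o(q+\log n)$ and $\limsup a_n\omega_\A/L_q<1$, then statements (a) and (b) of Theorem \ref{main} hold for $\MMS^{\ad}$.
\item[(b)] If $\log s=o(q+\log n)$, $\liminf a_n\omega_\A/L_q>1$ and $a_n^2(q+\log n)=o(n)$, then $\PP(\MMS^{\ad}=s)\to1$.
\item[(c)] If $\liminf a_n\omega_\A/\log(ns)>1$ and $a_n^2\log(ns)=o(n)$, then $\PP(\MMS^{\ad}=s)\to1$.
\end{itemize}
\end{theorem}

Take $a_n=\frac12\log n$ in the setting of Corollary \ref{cor}. If $\rho_\A>(2-2r)/(3-2r)$, the adjusted index is ranking consistent for every $b<1$. If the inequality is reversed, the threshold remains $b^*$. For bounded $q$ the critical correlation is $2/3$. By part (c), the choice $a_n=\log^2n$ gives ranking consistency for every fixed gap and every polynomial $s$, throughout the range $q+\log p=o(n)$ of Proposition \ref{bench}.

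\begin{remark}
The proofs use the linear model only to define $\A$. They therefore apply to the conditional index of \cite{lu} when the centralization is known, provided the standardized centralized predictors satisfy the conditions. We do not treat estimated centralization, non-normal data, or equality in the thresholds. The results are first-order statements on a logarithmic scale, and we make no claim about their accuracy in small samples.
\end{remark}

\section{Examples}

\textbf{Example 5.1.} In model (\ref{toy}) we have $s=1$, $\rho_\A=1/2$ and $\rho_\I=c/2$, so $\theta=c/(2-c)$. Write $X_j=\sqrt c\,\zeta_0+\sqrt{1-c}\,\zeta_j$ with independent standard normal $\zeta_j$. For $j\ge2$ the $\zeta_j$ are independent of $(\zeta_0,\y)$, so (C3) holds with $\lambda_0=1-c$. For $c=0.9$, Corollary \ref{cor} gives $b^*=(2+9r)/11$, as announced in Section 2.1.

Now let $q=1$, which is the method of \cite{chang}. Then $b^*=2(1-c)/(2-c)$. For every $b\in(0,1)$, a large enough $c<1$ therefore gives a model with one active predictor in which the method fails at $\log p=n^b$. Since $\rho_\A<2/3$, the usual adjustment does not prevent this. In contrast, with $q=[n/\log n]$, Theorem \ref{main}(a) gives consistency for all $c<1$ and $b<1$.

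\medskip
\noindent\textbf{Example 5.2.} Let $p=n$ and $s=[\sqrt n]$. With independent standard normal $\zeta_j$ and $\varepsilon_k$, put
$$X_j=0.6\,\zeta_0+0.8\,\zeta_j\quad(j\le s),\qquad X_j=0.5\,\zeta_0+\sqrt{0.75}\,\zeta_j\quad(j>s),$$
$$Y_1=\frac1s\sum_{j\le s}X_j+0.45\,\varepsilon_1,\qquad Y_k=\varepsilon_k\quad(k=2,\ldots,q).$$
Then $\rho_\A=0.48$, $\rho_\I=0.4$ and $\theta=13/18$, and (C3) holds with $\J=\I$ and $\lambda_0=0.75$. The largest eigenvalue of $\cov(\X_\A\mid\y)^{-1}$ is at most $1/0.64+1/(0.45^2s)$. So we may take $\lambda_1=0.6$ for large $n$, and (\ref{drange}) holds with $d=1/2$.

Since $\theta(1+d)=13/12$, Theorem \ref{many} gives $\MMS/p\to1$ in probability when $q=1$. Almost no predictor can be discarded without losing an active one. When $q=[\log^2n]$, Theorem \ref{main}(a) gives $\PP(\MMS=s)\to1$. Here about $\log^2n$ responses of pure noise turn complete failure into exact separation.

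\appendix
\section{Proofs}

Throughout, $\epsilon\in(0,1/2)$ is fixed. The positive constants $c,C$ may depend on $\epsilon$ and on the constants in the conditions, but not on $n$ or $j$. Constants implied by $O(\epsilon)$ do not depend on $\epsilon$. All statements are for large $n$, uniformly in $j$, and ``whp'' means with probability tending to one.

\medskip
\noindent\textbf{Canonical coordinates.}
The indices $l_j$, $l_j^{\ad}$ and $\hat\rho_j$ are invariant under invertible linear maps of $\y$. For each $j$, choose such a map that sends $\y$ to $(Y^{(j)},\bm Z^{(j)})\sim N(\bm0,\bm I_q)$, where $\mathrm{corr}(X_j,Y^{(j)})=\rho_j$ and $\bm Z^{(j)}$ is independent of $(X_j,Y^{(j)})$. We use these coordinates for predictor $j$, and omit $j$ when it is fixed. Thus
$$\bu=(V,X\bm Z),\quad V=XY,\quad \E\bu=\rho\be_1,\quad \bS=\E\bu\bu^\top=\bm I+2\rho^2\be_1\be_1^\top .$$
With $\phi(x)=x-\log(1+x)\ge0$, we have $l=2n\sup F$, where
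$$F(\ba)=\frac1n\sum_i\log(1+\ba^\top\bu_i)=\ba^\top\ub-\frac1n\sum_i\phi(\ba^\top\bu_i).$$

For $\ba\neq\bm0$, let $\sigma(\ba)=\|\ba\|-\rho\alpha_1\ge(1-\rho)\|\ba\|$. As a product of two jointly normal variables, $\ba^\top\bu$ has the law of $\frac12(\|\ba\|+\rho\alpha_1)K^2-\frac12\sigma(\ba)H^2$, with $K,H$ independent $N(0,1)$. Hence, for $x\ge0$,
\begin{equation}\label{tail}
c\,e^{-(1+\epsilon/4)x/\sigma(\ba)}\le\PP(\ba^\top\bu\le-x)\le e^{-x/\sigma(\ba)} .
\end{equation}
The upper bound follows by dropping $K$. The lower bound follows by restricting to the event $\{K^2\le1-\bar\rho,\ H^2\ge2x/\sigma(\ba)+2\}$.

The variables $\be^\top\bu$ with $\|\be\|=1$ are uniformly sub-exponential. Bernstein's inequality and a $1/2$-net of the sphere give
\begin{equation}\label{mean}
\PP(\|\ub-\rho\be_1\|>x)\le5^qe^{-cnx^2},\qquad0<x\le1 .
\end{equation}
In particular, $\Delta:=\max_j\|\ub_j-\rho_j\be_1\|=o_p(1)$ when $q+\log p=o(n)$.

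Put $m=1-\epsilon/4$. Let $\tilde\phi$ equal $\phi$ on $[-m,\infty)$, and continue it to the left along its tangent at $-m$. It is convex and nonnegative, and
\begin{equation}\label{phi}
\tilde\phi(x)\le C\min(|x|,x^2),\qquad\tilde\phi(x)\le x^2/2+C|x|^3 .
\end{equation}

\medskip
\noindent\textbf{Quoted results.} In (T1) and (T2), $P_n$ is the empirical measure of $n\ge q+1$ independent points with law $P$ on $\mathbb R^q$.
\begin{itemize}
\item[(T1)] If $n\delta\ge8$, the probability that some half-space of $P$-measure exceeding $\delta$ contains no sample point is at most $2\{2en/(q+1)\}^{q+1}2^{-n\delta/2}$ \citep{blumer}.
\item[(T2)] The probability that $|P_n-P|>x$ on some half-space is at most $8\{en/(q+1)\}^{q+1}e^{-nx^2/32}$ \citep[Chapters 12--13]{devroye}.
\item[(T3)] Let $\bm G$, $\bm g$ and $\bm\gamma$ have independent $N(0,1)$ entries, let $\bw,\bv$ range over compact sets, and let $\psi$ be continuous. Then
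\begin{multline*}
\PP\big[\min_{\bw}\max_{\bv}\{\bw^\top\bm G\bv+\psi(\bw,\bv)\}<0\big]\\
\le2\,\PP\big[\min_{\bw}\max_{\bv}\{\|\bw\|\bm\gamma^\top\bv+\|\bv\|\bm g^\top\bw+\psi(\bw,\bv)\}\le0\big].
\end{multline*}
This is Gordon's theorem in the form of \citet[Theorem II.1(i)]{toh}.
\end{itemize}

\noindent\textbf{Proof of Proposition \ref{bench}.}
We may take $\bm\Sigma=\bm I$. Since $q=o(n)$, the matrix $n^{-1}\sum_i\y_i\y_i^\top-\bm I$ tends to zero in operator norm, in probability. The claim follows from $\Delta=o_p(1)$. \qed

\medskip
The theorems rest on four lemmas. The first restricts all feasible multipliers, and the second constructs a good one.

\begin{lemma}\label{upper}
Assume (C1). Let $q\le k=o(n)$ and $L=\log(n/k)$. With probability at least $1-2e^{-kL}$, every feasible $\ba$ satisfies
$$\|\ba\|\le\frac{1+\epsilon}{(1-\rho)L}\qquad\text{and}\qquad F(\ba)\le\ba^\top\ub-\frac{1-\epsilon}2\,\ba^\top\bS\ba .$$
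\end{lemma}

\begin{proof}
Apply (T1) with $\delta=e^{-(1-\epsilon/4)L}$, so that $n\delta=ke^{\epsilon L/4}$. Since $q+1\le2k$ and $L\to\infty$, the exceptional probability is at most
$$2\exp\{2k(L+1)-ke^{\epsilon L/4}/3\}\le e^{-kL}.$$
Outside this event, every feasible $\ba\ne\bm0$ has $\PP(\ba^\top\bu\le-1)\le\delta$. By (\ref{tail}),
$$(1+\epsilon/4)/\sigma(\ba)\ge(1-\epsilon/4)L-C .$$
Hence $\sigma(\ba)\le(1+\epsilon)/L$, which gives the first claim.

Choose a constant $M$ such that $\E\min\{(\be^\top\bu)^2,M^2\}\ge\be^\top\bS\be-\epsilon/4$ for all unit vectors $\be$. Apply (T2) with $x=\epsilon/(8M^2)$. The exceptional probability is at most $e^{-cn}\le e^{-kL}$, because $q=o(n)$ and $kL=o(n)$. Since $\min(z^2,M^2)=\int_0^M2t\,1\{|z|>t\}\,dt$ and $\be^\top\bS\be\ge1$, we obtain
$$\frac1n\sum_i\min\{(\be^\top\bu_i)^2,M^2\}\ge(1-\epsilon/2)\,\be^\top\bS\be\qquad\text{for all unit }\be .$$
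There is $\delta_0>0$ such that $\phi(z)\ge\frac12(1-\epsilon/2)\min(z^2,\delta_0^2)$ for all $z>-1$. The second claim follows whenever $\|\ba\|\le\delta_0/M$. By the first claim, this covers every feasible $\ba$.
\end{proof}

\begin{lemma}\label{lower}
Assume (C1) and $q=o(n)$, and let $t>0$ be nonrandom. Call $\ba$ good if it is feasible, $\alpha_1=t$, $\|\ba\|\le2t$, and
\begin{equation}\label{good}
F(\tau\ba)\ge\tau\ba^\top\ub-\tfrac12(1+2\rho^2+\epsilon)t^2\qquad(0\le\tau\le1).
\end{equation}
\begin{itemize}
\item[(a)] If $t\le(1-\epsilon)/\{(1-\rho)L_q\}$, a good $\ba$ exists with probability at least
$$1-Ce^{-c(q+\log n)}-5^qe^{-\epsilon nt^2/4}.$$
\item[(b)] If $N\ge\log n$ and $t\le(1-\epsilon)/\{(1-\rho)N\}$, then $t\be_1$ is good with probability at least $1-ne^{-(1+\epsilon/2)N}-e^{-\epsilon nt^2/4}$.
\end{itemize}
Every good $\ba$ satisfies $|\ba^\top\ub-t\rho|\le2t\|\ub-\rho\be_1\|$.
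\end{lemma}

\begin{proof}
The last sentence is the Cauchy--Schwarz inequality. Let $L=L_q$ in (a) and $L=N$ in (b). Put $\eta_0=\epsilon(1-\bar\rho)/4$ and $R=\eta_0t$. If $\ba=(t,\bv)$ with $\|\bv\|\le R$, then $\sigma(\ba)\le(1-\rho+\eta_0)t\le(1-3\epsilon/4)/L$. So (\ref{tail}) gives
\begin{equation}\label{viol}
\PP(\ba^\top\bu<-m)\le e^{-(1+\epsilon/2)L}.
\end{equation}

\emph{Step 1: finding $\|\bv\|\le R$ with $\ba^\top\bu_i\ge-m$ for all $i$.}
In (b), take $\bv=\bm0$ and use a union bound. In (a), suppose first that $q\le L$. Then $\bv=\bm0$ fails with probability at most $qe^{-\epsilon L/2}\le Ce^{-c(q+L)}$.

Now suppose that $q>L$, and condition on $(X_i,Y_i)_{i\le n}$. The matrix $\bm G$ with rows $\mathrm{sgn}(X_i)\bm Z_i^\top$ has independent $N(0,1)$ entries. With $h_i=(m+tV_i)/|X_i|$, the required inequalities are $\bm G\bv+\bm h\ge\bm0$. If they have no solution with $\|\bv\|\le R$, then the compact convex set $\{\bm G\bv+\bm h:\|\bv\|\le R\}$ is strictly separated from the nonnegative orthant. In that case
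$$\min_{\bw\ge\bm0,\,\|\bw\|=1}\ \max_{\|\bv\|=R}\ \bw^\top(\bm G\bv+\bm h)<0 .$$
By (T3), and after removing the conditioning, this has probability at most
\begin{equation}\label{aux}
2\,\PP\{R\|\bm\gamma\|\le\|(\bm h+R\bm g)_-\|\},
\end{equation}
where $\bm\gamma\in\mathbb R^{q-1}$ and $(\cdot)_-$ is the coordinatewise negative part.

Let $W_i=\{tY_i+R\,\mathrm{sgn}(X_i)g_i\}/\sqrt{t^2+R^2}$, which is standard normal. Then
$$h_i+Rg_i=\frac{m+\sqrt{t^2+R^2}\,X_iW_i}{|X_i|}.$$
Let $B_i$ be the event that this is negative. Since $\mathrm{sgn}(X_i)g_i$ is standard normal and independent of $(X_i,Y_i)$, the bound (\ref{viol}) applies to $\PP(B_i)$. Moreover,
$$\|(\bm h+R\bm g)_-\|^2\le2t^2Q,\qquad Q=\sum_iW_i^21_{B_i}.$$
H\"older's inequality with exponent $4/\epsilon$ gives
$$\E\exp(\epsilon W_i^21_{B_i}/16)\le1+(\E e^{W_i^2/4})^{\epsilon/4}\,\PP(B_i)^{1-\epsilon/4}\le1+2e^{-(1+\epsilon/8)L}.$$
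The terms of $Q$ are independent and $ne^{-L}=q$. Therefore
$$\PP(Q\ge\eta_0^2q/4)\le\exp(-\epsilon\eta_0^2q/64+2qe^{-\epsilon L/8})\le e^{-cq}.$$
Also $\PP(\|\bm\gamma\|^2\le q/2)\le Ce^{-cq}$. Since $q>L$, the quantity (\ref{aux}) is at most $Ce^{-c(q+L)}$. In both cases the bound has the form stated in (a), because $q+L_q\ge q/2+\log n$.

\emph{Step 2: the value of $F$.}
By (\ref{phi}), $e^{\tilde\phi(x)}\le1+x^2/2+C|x|^3e^{C|x|}$. Hence, for sufficiently small $\|\ba\|$,
$$\E e^{\tilde\phi(\ba^\top\bu)}\le\exp(\tfrac12\ba^\top\bS\ba+C\|\ba\|^3).$$
For a fixed $\ba=(t,\bv)$ with $\|\bv\|\le2R$, we have $\ba^\top\bS\ba\le(1+2\rho^2+\epsilon/8)t^2$. Since $t\to0$, Markov's inequality shows that
\begin{equation}\label{pen}
\frac1n\sum_i\tilde\phi(\ba^\top\bu_i)\le\tfrac12(1+2\rho^2+\epsilon)t^2
\end{equation}
fails with probability at most $e^{-\epsilon nt^2/4}$.

In (b) we need this only for $\bv=\bm0$. In (a), the ball $\|\bv\|\le R$ lies in the convex hull of at most $5^q$ points of norm at most $2R$, namely a scaled $1/2$-net of the sphere. A union bound gives (\ref{pen}) at these points, and convexity extends it to the ball. Since $\tilde\phi(0)=0$, convexity also extends it from $\ba$ to $\tau\ba$. For the vector found in Step 1, $\tilde\phi$ and $\phi$ agree at every $\tau\ba^\top\bu_i$. This proves (\ref{good}).
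\end{proof}

The next two lemmas show that a predictor with mild extremes has a large index, and that many inactive predictors are of this kind.

\begin{lemma}\label{axis}
Assume (C1) and (C2). Let $T\to\infty$ be nonrandom and $t=(1-\epsilon)/T$. Whp, every $j$ with $\min_iV_{ij}\ge-T$ satisfies $F_j(t\be_1)\ge t(\rho_j-\epsilon)$.
\end{lemma}

\begin{proof}
For such $j$ we have $tV_{ij}\ge-m$. By (\ref{phi}), for every $M>0$,
$$\phi(tV_{ij})\le Ct^2M^2+Ct|V_{ij}|1\{|V_{ij}|>M\}.$$
Choose a constant $M$ with $C\,\E|V_{ij}|1\{|V_{ij}|>M\}\le\epsilon/4$ for all $j$. By Bernstein's inequality, the corresponding sample means are at most $\epsilon/2$ for all $j$, with probability at least $1-pe^{-cn}$. On this event $F_j(t\be_1)\ge t(\rho_j-\Delta-CtM^2-\epsilon/2)$.
\end{proof}

\begin{lemma}\label{lucky}
Assume (C1)--(C3). Put $L'=\log(n/\log p)$, and let $T\ge(1+\epsilon)(1-\rho_\I)L'$ be nonrandom. For every $\delta>0$, whp at least $|\J|^{1-\delta}$ indices $j\in\J$ satisfy $\min_iV_{ij}\ge-T$.
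\end{lemma}

\begin{proof}
By (C3) we may realize $\X_\J=\bm\xi+\sqrt{\lambda_0}\,\bm\zeta$, where $(\bm\xi,\y)$ is centered normal and $\bm\zeta\sim N(\bm0,\bm I)$ is independent of it. Let $\mathcal G$ be generated by $(\bm\xi_i,\y_i)_{i\le n}$, and put $\pi_{ij}=\PP(V_{ij}<-T\mid\mathcal G)$. Given $\mathcal G$, the events $\{\min_iV_{ij}\ge-T\}$, $j\in\J$, are independent. Their probabilities are $e^{-\Lambda_j}$, where $\Lambda_j=-\sum_i\log(1-\pi_{ij})$.

We claim that
$$-\log(1-\pi_{ij})\le C\pi_{ij}(1+\xi_{ij}^2).$$
This is clear if $\pi_{ij}\le1/2$. Otherwise it follows from
$$1-\pi_{ij}\ge\PP(V_{ij}\ge0\mid\mathcal G)\ge\PP(\sqrt{\lambda_0}\,\zeta_{ij}\ge|\xi_{ij}|\mid\mathcal G)\ge e^{-C(1+\xi_{ij}^2)} .$$
By (\ref{tail}), $\E\pi_{ij}\le e^{-(1+\epsilon/2)L'}$. Since $\pi_{ij}\le1$ and $\xi_{ij}$ is normal with variance at most one, H\"older's inequality gives
$$\E\Lambda_j\le Cn(\E\pi_{1j})^{1-\epsilon/4}\le C(\log p)e^{-\epsilon L'/8}=o(\log|\J|).$$
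By Jensen's and Markov's inequalities, the conditional mean of the number of these events that occur is
$$\sum_{j\in\J}e^{-\Lambda_j}\ge|\J|\exp\Big(-\frac1{|\J|}\sum_{j\in\J}\Lambda_j\Big)=|\J|^{1-o_p(1)}.$$
The conditional variance is at most the conditional mean, so Chebyshev's inequality completes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{single}.}
Write $L=L_q$. By (\ref{mean}), whp $\|\ub-\rho\be_1\|\le\epsilon\rho$. Lemma \ref{upper} with $k=q$ gives, whp,
$$\frac ln\le\max\Big\{2(1+\epsilon)\rho x-(1-\epsilon)x^2:\ 0\le x\le\frac{1+\epsilon}{(1-\rho)L}\Big\}.$$
Take $t=(1-\epsilon)\min[\rho,1/\{(1-\rho)L\}]$. Then $nt^2/q\to\infty$, because $n/(qL^2)=e^L/L^2\to\infty$. Lemma \ref{lower}(a) gives, whp,
$$\frac ln\ge2(1-2\epsilon)\rho t-(1+2\rho^2+\epsilon)t^2 .$$
By passing to subsequences we may assume that $\rho$ converges. If the limit is positive, both bounds equal $\{1+O(\epsilon)\}2\omega/L$, and $\Psi(\omega,L)\sim2\omega/L$.

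If the limit is zero, put $x_*=\min(\rho,1/L)$. Both $t$ and the maximizer in the upper bound are $\{1+O(\epsilon)\}x_*$. Since
$$\Psi(\rho,L)=2\rho x_*-x_*^2\ge\rho x_*\ge x_*^2,$$
both bounds are $\{1+O(\epsilon)\}\Psi(\rho,L)$. Also $\Psi(\rho,L)\sim\Psi(\omega,L)$. As $\epsilon$ is arbitrary, the theorem follows. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{main}.}
Apply Lemma \ref{upper} with $k=q+\log p$. Since $pe^{-kL_p}\to0$, whp its conclusion holds for all $j$, and then
$$l_j\le\frac{2n(1+\epsilon)(\rho_j+\Delta)}{(1-\rho_j)L_p}\qquad(1\le j\le p).$$
This is the upper bound in (\ref{maxI}), and it does not use (C3).

Next apply Lemmas \ref{axis} and \ref{lucky} with $T=(1+\epsilon)(1-\rho_\I)L'$. Whp at least $|\J|^{1-\delta}$ indices in $\J$ satisfy
\begin{equation}\label{luckyindex}
l_j\ge\{1-O(\epsilon)\}\,2n\omega_\I/L' .
\end{equation}
Theorem \ref{single}, applied to one index in $\J$, also gives $\max_{\I}l_j\ge\{1-o_p(1)\}2n\omega_\I/L_q$. Since
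$$L_p\le\min(L_q,L')\le L_p+\log2,$$
the lower bound in (\ref{maxI}) follows.

For each $j\in\A$, apply Lemma \ref{lower}(a) with $t_j=(1-\epsilon)/\{(1-\rho_j)L_q\}$. The exceptional probabilities sum to $o(1)$, because $\log s=o(q+\log n)$ and $q+\log n=o(n/L_q^2)$. Hence whp
$$l_j\ge2nt_j(\rho_j-2\Delta-2t_j)\qquad(j\in\A).$$
This is the lower bound in (\ref{minA}). The upper bound is Theorem \ref{single} for the active predictor with the smallest $\rho_j$.

Statement (a) follows by comparing (\ref{minA}) with the upper bound in (\ref{maxI}). Under the hypothesis of (b) we have $L'\sim L_p$, because $\theta<1$. For small $\epsilon$, every index satisfying (\ref{luckyindex}) then exceeds $\min_\A l_j$ whp. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{many}.}
Let $N=\log(ns)\sim(1+d)\log n$. By (\ref{tail}) and a union bound, whp $V_{ij}\ge-(1+\epsilon)(1-\rho_\A)N$ for all $i\le n$ and $j\in\A$. Lemma \ref{axis} then gives $\min_\A l_j\ge\{1-O(\epsilon)\}2n\omega_\A/N$ whp.

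For the upper bound we find one bad observation. For $j\in\A$ put
$$H_{ij}=\frac{Y_i^{(j)}-X_{ij}}{\sqrt{2(1-\rho_j)}},\qquad K_{ij}=\frac{Y_i^{(j)}+X_{ij}}{\sqrt{2(1+\rho_j)}} .$$
Then $(H_{ij},K_{ij},\bm Z_i^{(j)})\sim N(\bm0,\bm I_{q+1})$ and $V_{ij}=\frac12(1+\rho_j)K_{ij}^2-\frac12(1-\rho_j)H_{ij}^2$.

Note that $\nu<1$, since $\lambda_1\le1-\rho_\A^2$. Choose $\nu'\in(0,\nu)$ with $(1-\nu')(1+d)<1$. The covariance matrix of $(H_{ij})_{j\in\A}$ dominates its conditional covariance given $\y_i$, and hence dominates $\nu'\bm I$. Its off-diagonal entries are therefore at most $1-\nu'$. By Slepian's inequality, $\max_{i,j}H_{ij}$ is stochastically at least
$$\max_{i,j}\big(\sqrt{1-\nu'}\,U_i+\sqrt{\nu'}\,U_{ij}\big),$$
where all the $U_i$ and $U_{ij}$ are independent $N(0,1)$.

The number of $i$ with $U_i\ge\sqrt{2(1-\nu')N}$ is binomial, with mean $ne^{-(1-\nu'+o(1))N}\to\infty$. These rows contain $e^{(\nu'+o_p(1))N}$ of the variables $U_{ij}$, whose maximum is $\{1+o_p(1)\}\sqrt{2\nu'N}$. Consequently
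$$\max_{i,j}H_{ij}\ge\{1-o_p(1)\}\sqrt{2N}.$$
On the other hand, $q=o(N)$, so the chi-square tail bound and a union bound give
$$\max_{i,j}\big(H_{ij}^2+K_{ij}^2+\|\bm Z_i^{(j)}\|^2\big)\le\{2+o_p(1)\}N .$$
At the pair $(i,j)$ that maximizes $H_{ij}$, we thus have $H_{ij}^2=\{2+o_p(1)\}N$, $K_{ij}^2+\|\bm Z_i^{(j)}\|^2=o_p(N)$ and $X_{ij}^2=O_p(N)$. It follows that
$$\|\bu_{ij}+(1-\rho_\A)N\be_1\|=o_p(N).$$

By Lemma \ref{upper} with $k=q+\log s$, whp all feasible multipliers of all active predictors have norm at most $C/N$. For the selected $j$, the constraint $\ba^\top\bu_{ij}>-1$ now forces $\alpha_1\le\{1+o_p(1)\}/\{(1-\rho_\A)N\}$, uniformly over feasible $\ba$. Since $F_j(\ba)\le\rho_j\alpha_1+\Delta\|\ba\|$, we get $l_j\le\{1+o_p(1)\}2n\omega_\A/N$. This proves the formula for $\min_\A l_j$.

Here $L_p\sim L'\sim(1-b)\log n$. The statements for $\theta(1+d)<1-b$ and $\theta(1+d)>1-b$ follow from (\ref{maxI}) and (\ref{luckyindex}), neither of which restricts $s$. Finally, Theorem \ref{single} holds along every sequence of indices in $\J$. So the expected proportion of $j\in\J$ with $l_j<(1-\epsilon)2n\omega_\I/\log n$ tends to zero. This gives the last statement. \qed

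\medskip
\noindent\textbf{Proof of Theorem \ref{adjusted}.}
In all three parts $a_n\le n$ for large $n$. Write $z=\ba^\top\ub_j$. If $z<0$, the objective in (\ref{adj}) is at most $(n-a_n)z\le0$. Thus only $z\ge0$ with $a_nz<1$ matters. There the last term of (\ref{adj}) is nonpositive, so $l_j^{\ad}\le l_j$.

\emph{Part (a).}
For $j\in\A$, apply Lemma \ref{lower}(a) with $t_j=(1-2\epsilon)\omega_\A/(\rho_jL_q)$. As in the proof of Theorem \ref{main}, whp good multipliers exist for all active $j$. They satisfy $z=\{1-2\epsilon+o_p(1)\}\omega_\A/L_q$ uniformly. Hence $1-a_nz$ is bounded away from zero, and the last term of (\ref{adj}) is bounded. Together with $l_j^{\ad}\le l_j$, this shows that (\ref{minA}) and the upper bound in (\ref{maxI}) hold for $l_j^{\ad}$. The consistency statement follows.

Now suppose that $\limsup L_p/L_q<\theta$, so that $L'\sim L_p$. Choose $x>1$ with
$$x\limsup a_n\omega_\A/L_q<1,\qquad x\limsup L_p/L_q<\theta .$$
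Put $t=x\omega_\A/(\rho_\I L_q)$ and $T=(1-\epsilon)/t$. For small $\epsilon$,
$$T=(1-\epsilon)(1-\rho_\I)\theta L_q/x\ge(1+\epsilon)(1-\rho_\I)L'.$$
By Lemmas \ref{axis} and \ref{lucky}, whp at least $|\J|^{1-\delta}$ indices in $\J$ have $F_j(t\be_1)\ge\{x-O(\epsilon)\}\omega_\A/L_q$. At $\ba=t\be_1$ the last term of (\ref{adj}) is again bounded. For small $\epsilon$, these indices therefore outrank the weakest active predictor.

\emph{Parts (b) and (c).}
Write $a=a_n$. In both parts $a\to\infty$ and $a^2\log n=o(n)$. Whp,
$$\ub_j^\top\bS_j^{-1}\ub_j\le D(\rho_\I)+\epsilon\qquad(j\in\I).$$
By the Cauchy--Schwarz inequality, $\ba^\top\bS_j\ba\ge z^2/\{D(\rho_\I)+\epsilon\}$. Lemma \ref{upper} with $k=q+\log p$ now gives, whp for all $j\in\I$,
\begin{equation}\label{adI}
\frac{l_j^{\ad}}n\le\max_{0\le z\le1/a}\Big\{2z-\frac{(1-\epsilon)z^2}{D(\rho_\I)+\epsilon}\Big\}
=\frac2a-\frac{1-\epsilon}{a^2\{D(\rho_\I)+\epsilon\}} .
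\end{equation}

For $j\in\A$, take $t_j=(1+\epsilon)/(a\rho_j)$. For small $\epsilon$, this satisfies the hypothesis of Lemma \ref{lower}(a) in part (b). In part (c) it satisfies the hypothesis of Lemma \ref{lower}(b) with $N=\log(ns)$. Since $nt_j^2\ge n/a^2$, the exceptional probabilities sum to $o(1)$ in either case.

Whp, then, every active $j$ has a good $\ba$ with $\ba^\top\ub_j\ge t_j(\rho_j-2\Delta)\ge1/a$. Choose $\tau\in[0,1]$ such that $\tau\ba^\top\ub_j=(1-1/n)/a$. At $\tau\ba$, the last term of (\ref{adj}) equals $-\log n$. By (\ref{good}),
\begin{equation}\label{adA}
\frac{l_j^{\ad}}n\ge\frac{2(1-1/n)}a-(1+2\rho_j^2+\epsilon)t_j^2-\frac{2\log n}n
\ge\frac2a-\frac{1+O(\epsilon)}{a^2D(\rho_\A)} .
\end{equation}
Since $D(\rho_\A)>D(\rho_\I)$, the right side of (\ref{adA}) exceeds that of (\ref{adI}) when $\epsilon$ is small. \qed

\end{document}
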